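\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Exact Recovery of Scale-free Directed Acyclic Graphs in Exponential Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hubs are a major obstacle to estimating the skeleton of a high dimensional directed acyclic graph (DAG). The consistency theorem of Ha, Sun and Xie for \texttt{PenPC} allows $p=\exp(n^a)$ vertices when all degrees are small, but only $p=o(n^2)$ on a Barab\'asi--Albert graph, and it assumes strong faithfulness and a condition of irrepresentable type. We determine the sample size needed for Gaussian Barab\'asi--Albert DAGs in which each new vertex chooses $e$ parents, with bounded variances and edge weights bounded away from zero. For $e\ge3$, a polynomial-time algorithm recovers the whole Markov equivalence class as soon as $n/\log p\to\infty$. Neither of the two assumptions is needed: ordinary faithfulness of a finite initial set of variables suffices. For $e=2$ and random parameters, the required sample size is $\log^2p$, up to a power of $\log\log p$. Both rates are matched by lower bounds for all estimators. The critical exponent in $p=\exp(n^a)$ is therefore $1$ for $e\ge3$ and $1/2$ for $e=2$.
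\end{abstract}

\section{Introduction}

Gene networks are often modelled by DAGs in which a few regulators act on a great many targets. From Gaussian observational data one can hope to learn the skeleton and the v-structures of such a DAG. The number of variables $p$ is usually far larger than the sample size $n$, and a single hub may have more than $n$ neighbors.

Ha, Sun and Xie \cite{HSX} proved that their \texttt{PenPC} algorithm estimates the skeleton consistently under six assumptions. Their (A1) allows $p=O(\exp\{n^a\})$ with $a<1$. Their (A2) limits every Markov blanket to $O(n^b)$ vertices with $b<1$. Assumptions (A3)--(A5) concern effect sizes, the penalty and a relaxed irrepresentable condition. Assumption (A6) is a form of strong faithfulness: the nonzero partial correlations that are tested must be at least of order $n^{-d_1}$. A Barab\'asi--Albert (BA) graph \cite{BA} has hubs of degree about $\sqrt p$. On these graphs (A2) alone reduces the exponential range of (A1) to $p=o(n^2)$, and (A3)--(A6) remain unverified hypotheses.

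This paper takes the scale-free case to exponential dimension and finds its exact limit. We direct the edges from older to newer vertices, so that hubs are regulators. If each vertex has $e\ge3$ parents, we obtain consistency on the whole range (A1), with no restriction on Markov blankets, no irrepresentable condition and no strong faithfulness. Apart from a finite initial segment of the graph, the edge weights may even cancel exactly, on triangles or elsewhere. If $e=2$, the whole range (A1) is unattainable: with random parameters, recovery is possible for $a<1/2$ and impossible for $a>1/2$.

Section 2 fixes notation and discusses earlier work. Section 3 describes the estimator, and Section 4 states its properties, first for fixed graphs and then for random graphs. Section 5 concludes. All proofs are in the Supplementary Materials.

\section{Review of DAG Estimation}

\subsection{Directed acyclic graphs}

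Let $\G$ be a DAG on $V=[p]=\{1,\dots,p\}$. In the analysis the vertices are numbered in a topological order, which is unknown to the estimator. We observe $n$ independent copies of $X\sim N(0,\Sigma)$, where
\[
X_j=\sum_{i\in\pa(j)}\beta_{ij}X_i+\epsilon_j,\qquad \epsilon_j\sim N(0,\sigma_j^2)\ \text{independent}.
\]
Define the vector $a_j$ by $a_j^{\mathrm T}X=\epsilon_j/\sigma_j$. For $T\subseteq V$ write $\Omega^T=(\Sigma_{TT})^{-1}$, padded with zeros when convenient, and put $\Omega=\Omega^V$. If $x$ is the last vertex of $T$ and $\pa(x)\subseteq T$, factorizing the density gives
\begin{equation}\label{eq:add}
\Omega^T=\Omega^{T\setminus\{x\}}+a_xa_x^{\mathrm T}.
\end{equation}
Hence $\Omega=\sum_ja_ja_j^{\mathrm T}$. In particular, an off-diagonal entry $\Omega_{ij}$ vanishes unless $i$ and $j$ are \emph{moral neighbors}, meaning that they are adjacent or have a common child. The unqualified words ``neighbor'', ``degree'' and ``cycle'' refer to the skeleton. Two DAGs are Markov equivalent exactly when their skeletons and v-structures agree \cite{VP}.

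\begin{definition}
$\G$ is \emph{$e$-uniform} if its $t$-th vertex has $\min(t-1,e)$ parents for every $t$. Its first $e+1$ vertices form a clique, called the \emph{seed}.
\end{definition}

\subsection{DAG estimation using observational data}

The high dimensional guarantees for the PC algorithm \cite{KB}, for \texttt{PenPC} \cite{HSX} and for greedy equivalence search \cite{NHM} all restrict the degrees and assume lower bounds on partial correlations. Such lower bounds are restrictive \cite{URBY}, but cannot be dropped for general DAGs \cite{RSSW}. Spirtes and Zhang \cite{SZ} confine the assumption to triangles, at the price of leaving parts of the graph undecided.

The closest work on hubs is the reduced PC algorithm of Sondhi and Shojaie \cite{SS}. It conditions only on small sets and so tolerates large degrees, but it still assumes a quantitative form of faithfulness. Optimal sample sizes of order $\log p$ are known for polyforests \cite{WGTAB,GWA}, which include BA graphs with $e=1$. Logarithmic sample sizes are also known when all noise variances are equal \cite{GTA,DKY}. For $e\ge2$ a BA graph has many cycles, including a growing number of triangles, and we do not assume equal variances. We know of no earlier result that determines the sample size for these graphs.

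Several ingredients of our method are borrowed. Recursive deletion of sinks, or of other removable vertices, is used in \cite{GH,MAGK}. Deleting a vertex with a smallest Markov blanket appears as a heuristic in \cite{SWU,SAU}. Our count of entries that cannot cancel resembles the unique-neighbor argument for expander codes \cite{SiSp}. The subgraph estimate in Lemma~\ref{lm:ba} adapts an argument of Bollob\'as and Riordan \cite{BR}. What is new is a test for small blankets that is valid in the presence of arbitrary hubs, the proof that it finds sinks despite cancellations, and the resulting thresholds.

\section{Methods}

Let $\hat\Sigma$ be the matrix of sample second moments. The inputs are $e$ and a threshold $\tau$, with default value $\tau=(\log p/n)^{1/4}$.

\textbf{Step 1. (Neighborhood selection and deletion)}
Let $U$ be the set of remaining vertices, initially $V$. For $v\in U$ and $S\subseteq U\setminus\{v\}$ with $|S|=e$, define $\ell$ by $\ell_v=1$, $\ell_S=-\hat\Sigma_{SS}^{-1}\hat\Sigma_{Sv}$, and $\ell_y=0$ elsewhere. The pair $(v,S)$ \emph{passes} if $\hat\Sigma_{SS}$ is invertible and
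\[
|(\hat\Sigma\ell)_y|\le\tau\quad\text{for every }y\in U\setminus\{v\}.
\]
In words, the residual of $X_v$ on $X_S$ is nearly uncorrelated with each other remaining variable.

While $|U|>e+1$, choose a passing pair whose vertex $v$ has the fewest edges recorded so far. Record the edges from $S$ to $v$ and delete $v$ from $U$. If no pair passes, report failure. When $e+1$ vertices remain, record a complete DAG on them. Call the result $\hat\G$.

\textbf{Step 2. (Repair of triangles, only for $e=2$)}
A \emph{kite} is a quadruple $(u,w,v,x)$ with $\pa(v)=\{u,w\}$ and $\pa(x)=\{u,v\}$. It is \emph{open} if $u$ and $w$ are not adjacent. To \emph{flip} it is to set $\pa(x)=\{u,w\}$ and $\pa(v)=\{w,x\}$. This replaces the skeleton edge $uv$ by $wx$ and produces the kite $(w,u,x,v)$.

Put $L=\log p$ and $K=L^{40}$, and let $\hat d$ denote degrees in $\hat\G$. For each open kite of $\hat\G$, with vertex set $T$, compute
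\[
R=\frac{\hat d_u\hat d_v}{\hat d_w\hat d_x},\qquad \hat\Omega^T=(\hat\Sigma_{TT})^{-1}.
\]
Replace $uv$ by $wx$ in the estimated skeleton if $R<1/K$, or if $1/K\le R\le K$ and $|\hat\Omega^T_{uv}|<|\hat\Omega^T_{wx}|$. All decisions are made from $\hat\G$, before any replacement.

For fixed $e$ the procedure takes $O(np^2+p^{e+3})$ operations.

\section{Theoretical Properties}

\subsection{Fixed Graphs}

Fix $\delta\in(0,1)$. We use two conditions on the parameters.
\begin{itemize}
\item[(B1)] Bounded variances. $\delta^2\le\sigma_j^2$ and $\Sigma_{jj}\le\delta^{-2}$ for all $j$.
\item[(B2)] Minimum effect size. $|\beta_{ij}|\ge\delta$ for every edge $i\to j$ with $j>e$.
\end{itemize}
These conditions bound neither the out-degrees nor the condition number of $\Sigma$. Write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. The first theorem justifies the neighborhood test on every DAG of bounded in-degree.

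\begin{theorem}\label{th:nb}
Let $\G$ have in-degree at most $e$, and assume (B1) and (B2). There is $C_1=C_1(e,\delta)\ge1$ such that, if $\tau\le1/C_1$ and $\|\hat\Sigma-\Sigma\|_{\max}\le\tau/C_1$, the following hold with $U=V$.
\begin{enumerate}
\item[(a)] If $v$ has $e$ parents and no child, then $(v,\pa(v))$ passes.
\item[(b)] If $(v,S)$ passes, then $v$ has at most $C_1$ neighbors, and $|\Omega_{vy}|\le C_1\tau$ for all $y\notin S\cup\{v\}$.
\end{enumerate}
\end{theorem}

Thus a vertex with more than $e$ large off-diagonal entries in its row of $\Omega$ cannot pass. Each child of $v$ creates some entries in that row and may cancel others. The next definition singles out the children that could cancel as many as they create.

\begin{definition}
A vertex $x$ is \emph{crowded} if it has a parent $v$ such that at least $e/2$ other parents of $x$ are moral neighbors of $v$ in the subgraph induced on $[x-1]$.
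\end{definition}

\begin{theorem}\label{th:fixed}
Let $e\ge2$, let $\G$ be $e$-uniform, and assume (B1) and (B2). Let $m$ be the last crowded vertex, and let $\kappa$ be the minimum of $\delta^4$ and the numbers
\[
|\Omega^T_{ij}|,\qquad T\subseteq[m],\quad i,j\in T\text{ adjacent}.
\]
If $0<\tau<\kappa/C_1$, then the output of Step 1 is Markov equivalent to $\G$ with probability at least $1-4p^2\exp(-n\tau^2/C_2)$, where $C_2=C_2(e,\delta)$.
\end{theorem}

The number $\kappa$ depends only on $\delta$ and the law of $X_1,\dots,X_m$. It is positive whenever that law is faithful to its DAG. No form of faithfulness is required of the later variables.

\subsection{Random Graphs}

The BA DAG with parameter $e\ge2$ starts from a complete DAG on $[e+1]$. Let $d_i(t)$ be the degree of $i$ when $t$ vertices are present. Vertex $t+1$ takes the $e$-element set $S\subseteq[t]$ as its parents with probability proportional to $\prod_{i\in S}d_i(t)$. Equivalently, it makes $e$ draws proportional to degree, conditioned to be distinct. This defines an infinite $e$-uniform DAG. Let $\G_p$ be its restriction to $[p]$.

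\begin{theorem}\label{th:three}
Let $e\ge3$. Almost every BA DAG has a last crowded vertex $m<\infty$. Fix such a graph, and take any parameters that satisfy (B1) and (B2) and make $X_1,\dots,X_m$ faithful. Then there is $C<\infty$, not depending on $p$, such that for all $p\ge m$ and $n\ge C\log p$, Step 1 with the default threshold recovers the Markov equivalence class of $\G_p$ with probability at least $1-1/p$.
\end{theorem}

The parameters in Theorem~\ref{th:three} may be chosen after seeing the graph. For the case $e=2$ and for the lower bounds we draw them at random.
\begin{itemize}
\item[(R)] Random parameters. The weights are uniform on $\{0.1/e\le|\beta|\le0.8/e\}$ and the noise variances are uniform on $[1,2]$. The variables are labelled by a uniformly random permutation. These choices are independent of each other and of the BA graph.
\end{itemize}
Under (R), induction gives $\Sigma_{jj}\le2/(1-0.8^2)<6$, so (B1) and (B2) hold. Faithfulness holds almost surely, because the unfaithful parameters of a finite Gaussian DAG form a Lebesgue null set \cite{SGS}. Probabilities under (R) average over the graph, the parameters, the labels and the data. Limits are taken as $p\to\infty$.

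\begin{theorem}\label{th:two}
Let $e=2$ and assume (R). If $n\ge(\log p)^2(\log\log p)^8$, then Steps 1 and 2 with the default threshold recover the skeleton with probability tending to one.
\end{theorem}

\begin{theorem}\label{th:low}
Assume (R). Every estimator recovers the skeleton with probability tending to zero if (a) $e\ge2$ and $n=o(\log p)$, or (b) $e=2$ and $n=o(\log^2p)$.
\end{theorem}

The second logarithm comes from kites. When $e=2$, at least a constant multiple of $\log p$ kites can be flipped without making the graph much less likely. For each of them, with probability of order $n^{-1/2}$, the parameters are such that the data cannot reliably detect the flip. Theorems~\ref{th:three}--\ref{th:low} together give the following.

\begin{corollary}
Assume (R) and let $p=\lfloor\exp(n^a)\rfloor$ with $a>0$. Put $a^*=1/2$ if $e=2$ and $a^*=1$ if $e\ge3$. If $a<a^*$, the skeleton is recovered in polynomial time with probability tending to one. If $a>a^*$, every estimator fails with probability tending to one.
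\end{corollary}

\section{Conclusions}

On BA DAGs whose hubs are regulators, the polynomial range of \cite{HSX} can be replaced by an exponential range with an optimal exponent. For $e\ge3$ the hubs do not change the logarithmic order of the sample size. For $e=2$ the triangles do change it.

These results do not contain the fixed-graph theorem of \cite{HSX}, since Theorem~\ref{th:fixed} uses a common in-degree. They also do not cover the design simulated in that paper, where edges point from new vertices to old ones and hubs have large in-degree. The constants are large, and the one in Theorem~\ref{th:three} depends on the initial variables through $\kappa$. We make no claim about performance at practical sample sizes.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}\textbf{\Large Supplementary Materials}\end{center}

\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$ or $p$.

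\subsection{Proof of Theorem~\ref{th:nb}}

Here the constants depend only on $e$ and $\delta$. For $T\subseteq V$, multiplying successive conditional variances in topological order gives $\det\Sigma_{TT}\ge\delta^{2|T|}$. Every eigenvalue of $\Sigma_{TT}$ is at most $|T|\delta^{-2}$. Therefore
\begin{equation}\label{eq:eig}
\lambda_{\min}(\Sigma_{TT})\ge(\delta^4/|T|)^{|T|}.
\end{equation}
In particular, population regression coefficients on at most $e$ variables are bounded, and $\|a_j\|_1\le C$.

Put $\varepsilon=\|\hat\Sigma-\Sigma\|_{\max}$, and let $\ell^*$ be the population version of $\ell$. If $C_1$ is large enough, (\ref{eq:eig}) gives, uniformly over all pairs,
\[
\|\ell\|_1\le C,\qquad\|\ell-\ell^*\|_1\le C\varepsilon .
\]
In case (a), $\ell^{*\mathrm T}X=\epsilon_v$ is independent of every $X_y$ with $y\ne v$. Hence $|(\hat\Sigma\ell)_y|\le C\varepsilon\le\tau$.

For (b), put $g=\Sigma\ell$ and $\lambda=g_v$. Since the pair passes, $|g_y|\le2\tau$ for $y\ne v$. By (\ref{eq:eig}), $c\le\ell^{\mathrm T}\Sigma\ell=\lambda+O(\tau)$, so $\lambda$ is bounded below by a positive constant. If $x>e$ is a child of $v$, then $|(a_x)_v|\ge\delta^2$, and
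\[
|\mathrm{Cov}(\ell^{\mathrm T}X,a_x^{\mathrm T}X)|=|a_x^{\mathrm T}g|\ge\lambda\delta^2-C\tau\ge c .
\]
The variables $a_x^{\mathrm T}X$ are orthonormal and $\mathrm{Var}(\ell^{\mathrm T}X)\le C$. By Bessel's inequality, $v$ has at most $C$ children.

It follows that $z=\ell-\lambda\Omega_{\cdot v}$ has at most $C$ nonzero entries. The vector $\Sigma z$ is $g$ with its $v$-th entry replaced by zero. Using (\ref{eq:eig}) once more,
\[
c\|z\|_\infty^2\le z^{\mathrm T}\Sigma z\le2\tau\|z\|_1\le C\tau\|z\|_\infty .
\]
So $\|z\|_\infty\le C\tau$. For $y\notin S\cup\{v\}$ we have $z_y=-\lambda\Omega_{vy}$, which proves (b). \qed

\subsection{Proof of Theorem~\ref{th:fixed}}

Apply the bound $\PP(|\chi^2_n/n-1|>s)\le2\exp(-ns^2/8)$, valid for $s\le1$, to the variables $X_i\pm X_j$. This gives
\begin{equation}\label{eq:conc}
\PP\big(\|\hat\Sigma-\Sigma\|_{\max}>\tau/C_1\big)\le4p^2\exp(-n\tau^2/C_2).
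\end{equation}
We work on the complementary event and maintain this invariant:
\begin{quote}
The induced DAG $\G[U]$ is $e$-uniform in the inherited order, and $X_U$ is Markov to it.
\end{quote}
Under the invariant, all but the first $e$ vertices of $U$ keep their parents and equations. Noise variances can only increase under marginalization. So Theorem~\ref{th:nb} applies to $X_U$, and the last vertex of $U$ supplies a passing pair.

The parents of the $(e+1)$-th vertex of $U$ form a clique. Since $e-1\ge e/2$, that vertex is crowded. Hence the seed of $\G[U]$ lies in $[m]$.

Fix $v\in U$, and call an off-diagonal entry in row $v$ \emph{large} if its absolute value is at least $\kappa$. Let $U_0=U\cap[\max(m,v)]$. The vertex $v$ has at least $e$ neighbors in $U_0$, and $\Omega^{U_0}$ has a large entry at each of them. This follows from the definition of $\kappa$ if $v\le m$, and from (\ref{eq:add}) if $v>m$.

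Now add the other vertices of $U$ in increasing order, using (\ref{eq:add}). Row $v$ changes only when a child $x$ of $v$ is added. Exactly $e$ of its off-diagonal entries then change, each by at least $\delta^4$. Since $x$ is not crowded, the Markov property shows that fewer than $e/2$ of them were nonzero before. So more than $e/2$ large entries are created and fewer than $e/2$ are destroyed. Consequently, the number of large entries in row $v$ of $\Omega^U$ is at least the degree of $v$ in $\G[U]$.

Suppose $(v,S)$ passes. By Theorem~\ref{th:nb}(b), all large entries lie in $S$. Thus $v$ has degree exactly $e$, it has no child in $U\setminus U_0$, and $S$ is its set of neighbors. There are two possibilities.
\begin{itemize}
\item $v$ is outside the seed. Then it is a sink of $\G[U]$ and $S=\pa(v)$. Deleting it preserves the invariant.
\item $v$ is in the seed and has no neighbor in $U$ outside it. Integrating out $X_v$ affects only the joint density of the seed, whose other $e$ vertices form a complete DAG. The next vertex of $U$ has these as its parents and joins the seed. Again the invariant is preserved.
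\end{itemize}
The final $e+1$ vertices form a clique, so $\hat\G$ has the correct skeleton. A vertex that never belongs to the seed has the same parents in $\hat\G$ and $\G$. Every other vertex has pairwise adjacent parents in both graphs. Hence the v-structures also agree. \qed

\subsection{Lemma~\ref{lm:ba}}

Let $\F_t$ be the history of the BA graph up to time $t$, and let $M_t=\max_id_i(t)$. Put $\zeta=1/(2e+2)$ and
\[
\Ev_H=\{M_t\le Ht^{1-\zeta}\text{ for all }t\}.
\]
For integers $r\ge-1$ write $d^{(r)}=\Gamma(d+r)/\Gamma(d)$. Thus $d^{(1)}=d$ and $d^{(-1)}=1/(d-1)$.

\begin{lemma}\label{lm:ba}
Let $e\ge2$.
\begin{enumerate}
\item[(a)] $\PP(\Ev_H)\to1$ as $H\to\infty$.
\item[(b)] For $\max(i,e+1)\le s\le t$ and $r\ge-1$,
\[
\EE[d_i(t)^{(r)}1_{\Ev_H}\mid\F_s]\le C^{|r|}\,d_i(s)^{(r)}\,(t/s)^{r/2}.
\]
\item[(c)] Let $F$ be a fixed graph on at most nine vertices of $[p]$, let $z$ be one of them, and let $r\in\{-1,0\}$. Then
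\[
\EE\big[d_z(p)^{(r)}\,1\{F\subseteq\G_p\}\,1_{\Ev_H}\big]\le C\,(p/z)^{r/2}\prod_{i\in F}i^{-\deg_F(i)/2}.
\]
\end{enumerate}
The constants depend only on $e$ and $H$.
\end{lemma}

\begin{proof}
Let $s_k$ be the $k$-th elementary symmetric polynomial of the degrees at time $t$. The total degree is $D_t=2et-e(e+1)$. For $k\le e$ we have $ks_k\ge s_{k-1}\{D_t-(e-1)M_t\}$. Therefore
\begin{equation}\label{eq:att}
\PP(T\subseteq\pa(t+1)\mid\F_t)\le\prod_{i\in T}\lambda_td_i(t),\qquad\lambda_t=\frac e{D_t-(e-1)M_t}.
\end{equation}
Write $P_i=\PP(i\in\pa(t+1)\mid\F_t)$. Since $(d+1)^{(r)}=d^{(r)}(1+r/d)$,
\begin{equation}\label{eq:step}
\EE[d_i(t+1)^{(r)}\mid\F_t]=d_i(t)^{(r)}\{1+rP_i/d_i(t)\}.
\end{equation}

The trivial bound $M_t\le t-1$ gives $\lambda_t\le(1-2\zeta)/t+O(t^{-2})$. Hence $\EE d_i(t)^r\le C_rt^{r(1-2\zeta)}$ for positive integers $r$. With $r=3/\zeta$, Markov's inequality gives $\PP(M_t>Ht^{1-\zeta})\le CH^{-r}t^{-2}$. Summing over $t$ proves (a).

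The probability that $e$ independent draws are distinct and include $i$ is at least $(ed_i(t)/D_t)(1-e^2M_t/D_t)$, and $P_i$ is no smaller. So, when $M_t\le Ht^{1-\zeta}$,
\begin{equation}\label{eq:rate}
\lambda_t=\frac1{2t}+O(t^{-1-\zeta}),\qquad\frac{P_i}{d_i(t)}=\frac1{2t}+O(t^{-1-\zeta}).
\end{equation}
Iterate (\ref{eq:step}), setting the process to zero once the bound on $M_t$ fails. This proves (b).

For (c), let $r_i(t)$ be the number of neighbors of $i$ in $F$ that exceed $t$, plus $r$ if $i=z$. Put
\[
Y_t=\prod_{i\in F,\ i\le t}d_i(t)^{(r_i(t))}
\]
if all edges of $F$ within $[t]$ are present and the bound on $M_s$ holds for all $s\le t$. Otherwise put $Y_t=0$.

If $t+1\notin F$, then $Y_{t+1}\le Y_t\prod_i(1+r_i(t)I_i/d_i(t))$, where $I_i$ indicates that $i\in\pa(t+1)$. Expanding the product and using (\ref{eq:att}) and (\ref{eq:rate}),
\[
\EE[Y_{t+1}\mid\F_t]\le Y_t\Big\{1+\sum_{i\in F,\ i\le t}\frac{r_i(t)}{2t}+O(t^{-1-\zeta})\Big\}.
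\]
If $t+1\in F$ has $k$ earlier neighbors in $F$, then (\ref{eq:att}) and the identity $d\,(d+1)^{(q-1)}=d^{(q)}$ give $\EE[Y_{t+1}\mid\F_t]\le Ct^{-k}Y_t$.

Multiply these bounds over $t<p$. Up to constants, each edge $i<j$ contributes $j^{-1}(j/i)^{1/2}=(ij)^{-1/2}$, and the extra exponent at $z$ contributes $(p/z)^{r/2}$.
\end{proof}

In the remaining proofs, expected counts are taken on $\Ev_H$ with $H$ fixed. Part (a) then allows us to let $H\to\infty$.

\subsection{Proof of Theorem~\ref{th:three}}

Suppose $x$ is crowded. Since $e\ge3$, it has distinct parents $v,y,y'$ such that $y$ and $y'$ are each joined to $v$ by a path of length at most two within $[x-1]$. These paths and the three edges to $x$ form a graph $F$ on at most six vertices of $[x]$. All its degrees are at least two, and $\deg_F(x)=3$. Lemma~\ref{lm:ba}(c) gives
\[
\PP(x\text{ is crowded},\ \Ev_H)\le Cx^{-3/2}\log^5x .
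\]
This is summable, so almost surely there is a last crowded vertex $m$.

Faithfulness of $X_1,\dots,X_m$ gives $\kappa>0$, and $\kappa$ does not depend on $p$. If $n/\log p$ exceeds a sufficiently large constant, then $\tau<\kappa/C_1$. Since $n\tau^2=\sqrt{n\log p}$, the error bound in Theorem~\ref{th:fixed} is then at most $1/p$. \qed

\subsection{Proof of Theorem~\ref{th:two}}

Recall that $L=\log p$ and $K=L^{40}$, and note that $\tau\le L^{-1/4}$. Write $\G=\G_p$ and $d_i=d_i(p)$. Take $C_1$ from Theorem~\ref{th:nb} with $\delta=1/400$, and now call an entry \emph{large} if its absolute value exceeds $C_1\tau$. Since $n\tau^2\ge L^{3/2}$, by (\ref{eq:conc}) we may assume $\|\hat\Sigma-\Sigma\|_{\max}\le\tau/C_1$.

\medskip\noindent\underline{Part 1: Typical graphs and parameters.}
A \emph{diamond} is a triangle together with a later vertex whose two parents lie in it. The following hold with probability tending to one.
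\begin{itemize}
\item[(E1)] There are at most $L^4$ triangles. Every vertex satisfies $d_i\le L^2\sqrt{p/i}$. Every vertex of a triangle or kite satisfies $d_i\ge L^{-4}\sqrt{p/i}$. Every kite has $w\ge v/L^8$.
\item[(E2)] If a kite has $v>K$, then no neighbor of $v$ or $x$ outside $\{u,v,x\}$ lies on a cycle of length at most six.
\item[(E3)] If $T$ is a triangle, kite or diamond whose vertices are at most $K^2$, then $\Omega^T$ has a large entry at the pair of parents of the last vertex of $T$.
\item[(E4)] At most $L^2$ kites have $x\le K^4u$, and each of them has $|\Omega^T_{uv}|\ge1/(L\log^3L)$.
\end{itemize}

By Lemma~\ref{lm:ba}(c), a given triangle $uvx$ has probability at most $C/(uvx)$. A given kite has probability at most $C(wv)^{-1/2}/(uvx)$, and $\sum_{w<v}(wv)^{-1/2}\le2$. Both expected counts are therefore $O(L^3)$. Requiring $w<v/L^8$ multiplies the bound by $O(L^{-4})$. So does requiring that a vertex have degree below $L^{-4}\sqrt{p/i}$, by the case $r=-1$ and Markov's inequality. The upper bound on all degrees follows from Lemma~\ref{lm:ba}(b) with $r=\lceil L\rceil$, which gives failure probability at most $p(Cr/L^2)^r$. This proves (E1).

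A violation of (E2) yields a subgraph formed by the triangle, one further edge at $v$ or $x$, and the cycle. It has at most nine vertices, all of degree at least two, and some vertex exceeding $K$ has degree at least three. The expected number of such subgraphs is $O(L^8K^{-1/2})=o(1)$.

For (E3) and (E4), let $x$ be the last vertex of $T$, with parents $i,j$. By (\ref{eq:add}),
\[
\Omega^T_{ij}=\Omega^{T\setminus\{x\}}_{ij}+\beta_{ix}\beta_{jx}/\sigma_x^2 .
\]
Conditioning on everything except $\beta_{ix}$ shows that $\PP(|\Omega^T_{ij}|\le s\mid\G)\le Cs$. The expected number of sets in (E3) is $O(\log^4L)$, and $\tau\log^4L\to0$. The expected number of kites in (E4) is $O(L\log^2L)$. Both statements follow.

We record a consequence of (E2). Let $\tilde\G$ be obtained by flipping any set of kites with $v>K$. Their pairs $\{v,x\}$ meet no other triangle of $\G$, and so are disjoint. Their vertices $w$ lie on no cycle of length at most six. The graph $\tilde\G$ is acyclic, since each $x$ can be moved to just before its $v$. Moreover:
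\begin{quote}
$(*)$ Every triangle of $\tilde\G$ is either the triangle $wxv$ of a flipped kite, or a triangle of $\G$ that avoids all the flipped pairs $\{v,x\}$.
\end{quote}
For triangles with no new edge this is immediate. Suppose a triangle contains a new edge $wx$ and its third vertex is not $v$. Replace each of its new edges $w'x'$ by the path $w'v'x'$. No inserted vertex is already in the triangle, because the pairs are disjoint and $w$ is on no triangle of $\G$. We obtain a cycle of $\G$ through $w$ of length at most six, which is impossible.

\medskip\noindent\underline{Part 2: The only errors of Step 1 are flips.}
We maintain a graph $\tilde\G$ as above, initially $\G$, with the following invariant.
\begin{itemize}
\item The vertex $v$ of every flipped kite has been deleted. The recorded skeleton edges are the edges of $\tilde\G$ that meet $V\setminus U$.
\item $\tilde\G[U]$ is $2$-uniform, and $X_U$ is Markov to it and satisfies (B1) and (B2).
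\item The original equations hold, except at the first two vertices of $U$ and at the vertices $x$ of flipped kites.
\end{itemize}
By $(*)$, every triangle in $\tilde\G[U]$ is a triangle of $\G$ and avoids all flipped pairs.

Let $(v,S)$ be the chosen pair and $t=\max U$. There are at most $L^4$ flips and all degrees are at least two, so degrees in $\tilde\G$ and $\G$ differ by a factor of at most $L^4$. The vertex $t$ belongs to a passing pair, and $v$ has at most $C_1$ remaining neighbors. The selection rule therefore gives $d_v\le CL^8d_t$. By (E1), for large $p$,
\begin{equation}\label{eq:age}
t\le Kv\quad\text{if $v$ lies on a triangle of }\G .
\end{equation}

Build row $v$ of $\Omega^U$ by (\ref{eq:add}), starting from the seed or from the equation of $v$, whichever comes later. Each further child creates a large entry at itself and changes just one other off-diagonal entry. So the number of large off-diagonal entries never decreases. It ends at two or fewer, because $(v,S)$ passes. If it starts at two, every added child must therefore destroy a large entry.

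\emph{Suppose $v$ is in the seed.} The first seed vertex ever chosen is $1$, $2$ or $3$, so (\ref{eq:age}) gives $\max U\le3K$. By (E3) and (\ref{eq:add}), the row starts with two large entries. The first child outside the seed could destroy one of them only by forming a diamond that violates (E3). Hence there is no such child, and $S$ is the rest of the seed. Deletion preserves the invariant as in Theorem~\ref{th:fixed}.

\emph{Suppose $v$ is outside the seed.} Its row starts with large entries at its two parents. If it has no child in $U$, then $S$ is its parent set and the invariant is preserved.

Otherwise its first child $x$ destroys the entry at one parent $u$. Then $(u,w,v,x)$ is a kite of $\G$ with its original equations, and
\begin{equation}\label{eq:def}
\Omega^T_{uv}=-\beta_{uv}/\sigma_v^2+\beta_{ux}\beta_{vx}/\sigma_x^2
\end{equation}
is not large. By (E3), $x>K^2$, and so $v>K$ by (\ref{eq:age}). A second child of $v$ would need $w$ or $x$ as its other parent. It would form another triangle through $v$, contrary to $(*)$ and (E2). So $x$ is the only child in $U$, and $S=\{w,x\}$.

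Integrating out $X_v$ gives $x$ the parents $w$ and $u$, with weights
\[
\beta_{wv}\beta_{vx}\qquad\text{and}\qquad\beta_{ux}+\beta_{uv}\beta_{vx}=\beta_{ux}(1+\beta_{vx}^2\sigma_v^2/\sigma_x^2)+O(\tau),
\]
where we used (\ref{eq:def}). Both are at least $1/400$ in absolute value. Flipping this kite in $\tilde\G$ restores the invariant.

As in Theorem~\ref{th:fixed}, it follows that $\hat\G$ is Markov equivalent to the final $\tilde\G$.

\medskip\noindent\underline{Part 3: Step 2 undoes exactly these flips.}
In a DAG of in-degree at most two, an open kite is the same as a v-structure $u\to v\leftarrow w$ together with a common neighbor $x$ of $u$ and $v$. Hence $\hat\G$ and $\tilde\G$ have the same open kites. By $(*)$, these consist of all the flipped kites and some unchanged kites of $\G$.

Passing from $(u,w,v,x)$ to $(w,u,x,v)$ inverts $R$ and exchanges the two entries compared in Step 2. It is therefore enough to prove, for each kite of $\G$ and with $R$ computed from $\hat d$, that $R\ge1/K$ and that $R\le K$ implies $|\hat\Omega^T_{uv}|>|\hat\Omega^T_{wx}|$.

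By (E1), the four vertices satisfy $L^{-8}\le\hat d_i/\sqrt{p/i}\le L^6$. Thus
\[
R\ge L^{-28}\sqrt{wx/(uv)}\ge L^{-32}\sqrt{x/u}\ge1/K .
\]
If $R\le K$, then $x\le K^4u$, and (E4) applies. We have $\Omega^T_{wx}=0$ and $|\Omega^T_{uv}|\ge1/(L\log^3L)$. The at most $L^2$ sets $T$ in (E4) are determined by the graph. By (\ref{eq:eig}) and the chi-square bound, with probability tending to one they all satisfy
\[
\|\hat\Omega^T-\Omega^T\|_{\max}\le C\sqrt{(\log L)/n}=o\big(1/(L\log^3L)\big).
\]
This gives the required comparison. \qed

\subsection{Proof of Theorem~\ref{th:low}}

It suffices to consider deterministic estimators. Let $W$ be the event that the estimated skeleton is correct.

\medskip\noindent\textbf{(a)} Let $Q$ be the law under which the graph, labels and parameters follow (R), while the data are independent standard normal variables. Then
\[
\mathrm{KL}(\PP\|Q)=\frac n2\,\EE\sum_j(\Sigma_{jj}-1-\log\sigma_j^2)\le3np .
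\]
Given the labels and the data, $W$ specifies the entire history of the graph up to time $p$. By (\ref{eq:att}), any such history compatible with $\Ev_H$ has probability at most $\prod_{e<t<p}Ct^{-\zeta}\le\exp(-cp\log p)$ for large $p$. This bounds $Q(W\cap\Ev_H)$. The data processing inequality now gives
\[
\PP(W\cap\Ev_H)\le\frac{3np+\log2}{cp\log p}\to0 .
\]

\medskip\noindent\textbf{(b)} Fix $H$ and a small $\eta>0$. Constants may depend on both.

\medskip\noindent\underline{Part 1: Many kites can be flipped.}
Call a kite a \emph{site} if $v>3$ and, just before $x$ is born, $v$ has no child and the degree of $u$ is at most that of $w$.

Up to time $t$, the vertices born in $(3t/4,t]$ have total degree at most $t+O(1)$. By (\ref{eq:rate}), for large $t$ and while the bound on $M_s$ holds, each step in this period chooses on average at most $0.7$ of them as parents. Azuma's inequality and the Borel--Cantelli lemma show that, almost surely on $\Ev_H$, at least $t/25$ of them are childless at time $t$, for all large $t$.

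Any given pair becomes the parent set of $t+1$ with conditional probability at least $8/D_t^2\ge1/(2t^2)$. So $t+1$ completes a site with conditional probability at least $c/t$. L\'evy's extension of the Borel--Cantelli lemma states that a sum of adapted indicators is almost surely asymptotic to the sum of their conditional probabilities, when the latter diverges. Hence there are at least $N=\lfloor cL\rfloor$ sites by time $p$, with probability tending to one.

Flip a site and exchange the birth times of $v$ and $x$, letting each keep its label and its other children. The result is a valid BA history, because all those children were born after $x$. The probability of a history is
\[
\prod_i(d_i(p)-1)!\Big/\prod_{t=3}^{p-1}Z_t,\qquad Z_t=\tfrac12\Big(D_t^2-\sum_id_i(t)^2\Big)\ge ct^2 .
\]
The flip changes each $Z_t$ by $O(M_t)$, and $\sum_tM_t/t^2\le C$ on $\Ev_H$. It lowers $d_u$ and $d_v$ by one and raises $d_w$ and $d_x$ by one. So it multiplies the probability by at least a constant times
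\begin{equation}\label{eq:ratio}
\frac{d_w(p)\,d_x(p)}{d_u(p)\,d_v(p)} .
\end{equation}
At time $x$ we have $d_v=3$, $d_x=2$ and $d_u\le3(d_w-1)$. Apply Lemma~\ref{lm:ba}(b) from that time with $r=\pm1$. For a suitable $c$, the conditional probability that $\Ev_H$ holds and (\ref{eq:ratio}) is below $c$ is at most $\eta$.

By Markov's inequality, outside an event of probability $2\eta+\PP(\Ev_H^c)+o(1)$, at least half of the first $N$ sites have ratio at least $c$. Each vertex occurs in sites at most once as $v$ and once as $x$. We can therefore select at least $N/4$ of these sites with disjoint pairs $\{v,x\}$.

\medskip\noindent\underline{Part 2: Many flips barely change the likelihood.}
Write the equations of a kite as
\[
X_v=(\beta\gamma\sigma_v^2/\sigma_x^2+h)X_u+\alpha X_w+\epsilon_v,\qquad X_x=\beta X_v+\gamma X_u+\epsilon_x .
\]
We use $z=(\alpha,\beta,\gamma,\sigma_v^2,\sigma_x^2)$ and $h$ as coordinates. Put $\rho=1+\beta^2\sigma_v^2/\sigma_x^2$. When $h=0$, the same conditional law of $(X_v,X_x)$ given $(X_u,X_w)$ is generated by
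\[
X_x=\alpha\beta X_w+\rho\gamma X_u+\epsilon_x',\qquad X_v=\frac{\beta\sigma_v^2}{\rho\sigma_x^2}X_x+\frac\alpha\rho X_w+\epsilon_v',
\]
with independent noises of variances $\rho\sigma_x^2$ and $\sigma_v^2/\rho$. These are the equations of the flipped kite with coordinates $(\phi(z),0)$, where
\[
\phi(z)=\Big(\rho\gamma,\ \frac{\beta\sigma_v^2}{\rho\sigma_x^2},\ \frac\alpha\rho,\ \rho\sigma_x^2,\ \frac{\sigma_v^2}\rho\Big).
\]
The map $\phi$ is a smooth involution. At $z_0=(0.3,0.3,0.3,1.5,1.5)$ and $h=0$, both sets of equations lie in the interior of the support in (R).

Take a small closed ball $B$ around $z_0$ and a small $c_0>0$, and let $\Theta_n=\{z\in B,\ |h|\le c_0/\sqrt n\}$. On $\Theta_n$ the map $(z,h)\mapsto(\phi(z),h)$ is injective, stays inside the support, and has Jacobian bounded away from zero. The two conditional laws have the same covariance, and their means differ by $O(|h|)(|X_u|+|X_w|)$. All other equations are unchanged. The Kullback--Leibler divergence between the two laws of the full sample is therefore $O(nh^2)=O(1)$.

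The positive part of a log likelihood ratio has mean at most the divergence plus one. By Markov's inequality, with conditional probability at least $1-\eta$, the likelihood of the flipped model is at least $c$ times that of the true model.

Given the graph, the selected sites have parameters in $\Theta_n$ independently, each with probability at least $c/\sqrt n$. Since $L/\sqrt n\to\infty$, the number that do tends to infinity in probability. With conditional probability at least $1-2\eta$, at least half of these also satisfy the likelihood bound.

\medskip\noindent\underline{Part 3: Counting the alternatives.}
An outcome consists of the history up to time $p$, the labels, the parameters and the data. For a quadruple $s$ of labels, let $A_s$ be the event that
\begin{itemize}
\item the bound defining $\Ev_H$ holds up to time $p$;
\item $s$ labels a site whose ratio (\ref{eq:ratio}) is at least $c$;
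\item the parameters of this site lie in $\Theta_n$, and the likelihood bound holds.
\end{itemize}
By Parts 1 and 2, for every fixed $J$,
\[
\PP\Big(\sum_s1_{A_s}<J\Big)\le4\eta+\PP(\Ev_H^c)+o(1).
\]

Let $\Phi_s$ flip the site, exchange the two birth times, transform the parameters as above, and keep the data. It is injective on $A_s$. The bounds on the history probability, the Jacobian and the likelihood give
\[
\PP(\Phi_s(W\cap A_s))\ge c\,\PP(W\cap A_s).
\]
At an outcome in $\Phi_s(W\cap A_s)$, the estimate has exactly one false edge, $uv$, and misses exactly one true edge, $wx$. These two edges determine $s$ up to four choices. Hence $\sum_s\PP(\Phi_s(W\cap A_s))\le4$, and so $\EE[1_W\sum_s1_{A_s}]\le4/c$. Consequently,
\[
\PP(W)\le\frac4{cJ}+4\eta+\PP(\Ev_H^c)+o(1).
\]
Let $p\to\infty$, then $J\to\infty$, and finally $\eta\to0$ and $H\to\infty$. \qed

\end{document}
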